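# MINIMAX ESTIMATION OF THE ENTROPY OF A POSITIVE HÖLDER DENSITY FROM EMPIRICAL MOMENTS

Claude

*Autonomous unpublished manuscript*

## Summary

A sample of size $n$ on $[0,1]^p$ is reduced to its empirical moments of order at most $m$ in each variable. The density is bounded away from zero and is Hölder continuous with exponent $0<\beta\le1$, where $\beta\ne p/4$. For $m^p\le c_0n/\ln n$, with $c_0$ a small constant, the minimax root mean squared error for the Shannon entropy is shown to have the exact order
$$
\Big(\frac{\ln(n/m^p)}{m\ln n}\Big)^{2\beta}+\frac1{\sqrt n}.
$$
The lower bound applies to every function of the empirical moments, even when they are known with infinite precision. The upper bound shows that, for $\beta<p/4$, the empirical moments can give a smaller worst-case error than the true moments of the same order, by an unbounded factor.

*Key words:* Hausdorff moment problem; minimax lower bound; super-resolution; total variation.

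## 1. Introduction

A large multivariate sample is often summarized by its moments. One would then like to know how accurately the summary determines the differential entropy
$$
H(f)=-\int_Q f(x)\ln f(x)\,dx,\qquad Q=[0,1]^p .
$$
Throughout, $X_1,\dots,X_n$ are independent with density $f$, and only the vector
$$
\widehat\nu_m=\Big\{\frac1n\sum_{i=1}^nX_i^\alpha:\ \alpha\in\{0,\dots,m\}^p\Big\}
$$
is observed.

Mnatsakanov, Li & Harner (2011) proposed estimating $H(f)$ through a density recovered from moments. For $\beta$-Hölder densities on the square they quote an approximation error of order $m^{-\beta/(\beta+2)}$ from exact moments. Their simulations suggest the rate $n^{-1/2}$ for the entropy in two examples. Their final formula also averages over the sample points, so the accuracy attainable from $\widehat\nu_m$ alone was left undetermined.

Several neighbouring problems have been studied. With the whole sample and a density bounded away from zero, the minimax rate is $n^{-4\beta/(4\beta+p)}+n^{-1/2}$; see Birgé & Massart (1995), Kerkyacharian & Picard (1996) and the account in Han *et al.* (2020). Barron & Sheu (1991) obtained the Kullback–Leibler upper bound $m^{-2s}+m/n$ for an exponential family fitted to $m$ univariate sample moments, when $\ln f$ has Sobolev smoothness $s$. Tagliani (2002) approximated the entropy from assigned moments, and Alghamdi & Calmon (2021) constructed consistent estimators from sample moments. Lower bounds for recovering the distribution or density are known when the moments are exact (Kong & Valiant 2017) or carry independent Gaussian errors (Pham Ngoc 2007).

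Those lower bounds do not transfer to $\widehat\nu_m$, because its sampling error is itself informative. For example, its covariance matrix involves the moments of $f$ up to order $2m$. The use of fluctuations to pass a resolution limit is familiar in microscopy (Dertinger *et al.* 2009).

Our aim is to measure this extra information. For the class and range of $m$ given in the Summary, the empirical moments of order $m$ turn out to be worth as much as exact moments of order $m\ln n/\ln(n/m^p)$, up to constants and the parametric term $n^{-1/2}$. To our knowledge, neither direction of this statement was known.

Section 2 states the lower bound and the total variation comparison behind it. Section 3 describes estimators that attain the bound. Section 4 gives an explicit least favourable pair, and Section 5 discusses consequences and limitations. The theorems are proved in the Appendix.

## 2. Lower bounds on the unit cube $[0,1]^p$

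Fix $p\ge1$, $0<\beta\le1$, $L>0$ and $0<a<1$. Positive constants $c,C$ depend only on these four numbers and may change between occurrences. Let $\mathcal P_m$ be the space of polynomials of degree at most $m$ in each variable, and put
$$
Q'=[1/4,3/4]^p,\qquad b=\frac n{m^p},\qquad \ell=\frac{\ln n}{\ln b}.
$$
We use three conditions:

$(A_1)$: $n\ge2$, $m\ge1$ and $m^p\le c_0n/\ln n$, where $c_0=c_0(p,\beta,L,a)>0$ is sufficiently small;

$(A_2)$: $f\ge a$ on $Q$;

$(A_3)$: $|f(x)-f(y)|\le L|x-y|^\beta$ on $Q$.

Under $(A_1)$ the number $b$ is large, $b\ge\ln n$ and $1\le\ell\le\ln n$. Let $\mathcal F$ be the class of densities on $Q$ satisfying $(A_2)$ and $(A_3)$. Its members are bounded by $A=1+L\sqrt p$. The minimax risk is
$$
R_{n,m}=\inf_{\widehat H}\ \sup_{f\in\mathcal F}\big[\mathrm E_f\{\widehat H(\widehat\nu_m)-H(f)\}^2\big]^{1/2},
$$
where the infimum is over all measurable functions.

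**Theorem 1.** *Assume $(A_1)$. Let $f$ and $g$ be densities on $Q$ that satisfy $(A_2)$, coincide outside $Q'$, and have the same moments up to order $50m\ell$ in each variable. Then*
$$
\sup_E\big|\mathrm P_f(\widehat\nu_m\in E)-\mathrm P_g(\widehat\nu_m\in E)\big|\le2n^{-2}.
$$

**Theorem 2.** *Under $(A_1)$,*
$$
R_{n,m}\ge c\{(m\ell)^{-2\beta}+n^{-1/2}\}.
$$

**Remark 1.** Theorem 1 requires no smoothness. Its proof splits off a smooth component of the law and integrates by parts, as Bally & Caramellino (2016) do for sums in a fixed dimension. Here the dimension of $\widehat\nu_m$ may be of order $n/\ln n$, so the main task is to obtain bounds that are uniform in it.

## 3. Estimation on the unit cube $[0,1]^p$

We first note that the moments approximately determine low-frequency averages. Suppose that $\psi(y)=\int e^{\mathrm i\xi\cdot y}\mu(d\xi)$. Discard the frequencies $|\xi|>m/8$, and replace each remaining factor $e^{\mathrm i\xi_jy_j}$ by its Taylor polynomial of degree $m$. This gives a linear function of $\widehat\nu_m$ that differs from $n^{-1}\sum_i\psi(X_i)$ by at most
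$$
C2^{-m}\|\mu\|+|\mu|\{|\xi|>m/8\}.\tag{1}
$$
The *moment version* of a statistic is obtained by making this replacement in each average that it involves.

Extend $f$ to $\mathbb R^p$ so that it is even and 2-periodic in each variable. This preserves $(A_2)$ and $(A_3)$. Let $K$ be a real radial Schwartz function whose Fourier transform $\widehat K$ equals 1 for $|\xi|\le1/2$ and 0 for $|\xi|\ge1$. For $M\ge1$ put $K_M(z)=M^pK(Mz)$ and $f_M=K_M*f$. Then $\|f_M-f\|_\infty\le CM^{-\beta}$.

By Poisson summation, $f_M(x)=\mathrm E\,\mathcal K_M(x,X_1)$, where
$$
\mathcal K_M(x,y)=\sum_{\alpha\in\mathbb Z^p}\widehat K(\pi\alpha/M)\prod_{j=1}^p\cos(\pi\alpha_jx_j)\cos(\pi\alpha_jy_j).
$$
This kernel is symmetric, the absolute values of its coefficients sum to at most $CM^p$, and $\int_Q|\mathcal K_M(x,y)|\,dy\le\|K\|_1$.

For bounded $m$ a constant estimator is enough, so assume that $m$ is large. Let $\Phi(s)=s\ln s$, and let $\Phi_k$ be its Taylor polynomial of degree $k$ at $2A$. These polynomials converge geometrically on a complex neighbourhood of $[a/2,2A]$. Choose $k=\lceil C\ln m\rceil$ so that $\Phi_k-\Phi$ and its first two derivatives are bounded by $m^{-3}$ on that interval. Set
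$$
M=\frac m{32},\qquad M_0=\frac m{16k},\qquad
\Pi(s,t)=\Phi_k(s)+\Phi_k'(s)(t-s)+\tfrac12\Phi_k''(s)(t-s)^2 .
$$
The functional
$$
\Theta(f)=\int_Q\Pi(f_{M_0}(x),f_M(x))\,dx
$$
is a polynomial in $f$, so it has an unbiased U-statistic $\widehat\Theta$. The first estimator, $\widehat H^{(1)}$, is the moment version of $-\widehat\Theta$. Polynomial approximation is combined with U-statistics in a similar way by Han *et al.* (2020).

The second estimator uses frequencies beyond $m$. Put
$$
\sigma=M/b^6,\qquad w(z)=e^{-\sigma^2|z|^2/2},\qquad Z_\omega(x)=\sum_{i=1}^nw(X_i-x)e^{\mathrm i\omega\cdot X_i}.
$$
For the indicator $\chi$ of a small cube, define
$$
T_{j,j'}(\xi)=\operatorname{Re}\int\chi(x)\Big\{Z_{\xi/j}(x)^jZ_{-\xi/j'}(x)^{j'}-\sum_{i=1}^nw(X_i-x)^{j+j'}\Big\}dx.\tag{2}
$$
This statistic uses frequencies near $0$, $\xi/j$ and $-\xi/j'$, but its mean contains the local energy of $f$ at frequency $\xi$. When $j'=j+1$, the other leading terms are energies at lower frequencies, and they can be removed recursively. The recovered energies give a quadratic correction to $\widehat H^{(1)}$. The corrected estimator $\widehat H^{(2)}$ is specified in (11).

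**Theorem 3.** *Under $(A_1)$ we have $R_{n,m}\le C(m^{-2\beta}+n^{-1/2})$. If also $\beta\ne p/4$, then*
$$
c\{(m\ell)^{-2\beta}+n^{-1/2}\}\le R_{n,m}\le C\{(m\ell)^{-2\beta}+n^{-1/2}\}.
$$

## 4. Worked example

Let $\vartheta(x)=\prod_j(1-8|x_j-1/2|)_+$, and let $e_1$ be the first coordinate vector. For an integer $N\ge1$ define
$$
\vartheta_N(x)=4^{-N}\sum_{j=-N}^N\binom{2N}{N+j}\vartheta\Big(x-\frac{je_1}{8N}\Big),\qquad u_N(x)=\vartheta_N(x)\cos(8\pi Nx_1).
$$
The function $u_N$ is supported in $Q'$, is bounded by 1, and has Lipschitz constant at most $CN$.

A shift by $e_1/(8N)$ changes the sign of the cosine. Hence $u_N$ is a multiple of a finite difference of order $2N$ of $\vartheta(x)\cos(8\pi Nx_1)$, and is therefore orthogonal to $\mathcal P_{2N-1}$. The functions $\vartheta_N$ are uniformly Lipschitz and have the same integral as $\vartheta$, so
$$
\int u_N^2\ge\tfrac12\Big(\int\vartheta\Big)^2-\frac CN\ge c
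$$
for $N\ge N_0(p)$.

For a small constant $c$, it follows that $g_N=1+cN^{-\beta}u_N$ belongs to $\mathcal F$ and has the moments of the uniform density up to order $2N-1$. Since $\Phi''\ge1/2$ on $(0,2]$,
$$
H(1)-H(g_N)\ge cN^{-2\beta},\qquad N\ge N_0.\tag{3}
$$

**Corollary.** *Assume $(A_1)$ and $\beta<p/4$.*

(i) *Every function of the true moments up to order $m$ has worst-case entropy error at least $cm^{-2\beta}$ on $\mathcal F$, whereas $R_{n,m}\le C\ell^{-2\beta}m^{-2\beta}$.*

(ii) *For sufficiently large $\ell$, there are two members of $\mathcal F$ that coincide outside $Q'$ and share their moments up to order $cm\ell$, while the two laws of $\widehat\nu_m$ are at total variation distance at least $1/2$.*

**Proof.** Here $n^{-1/2}\le C(m\ell)^{-2\beta}$. For (i), use Theorem 3 and take $N=\max(N_0,m)$ in (3). For (ii), take $N=\lceil cm\ell\rceil$, with $c$ so small that the gap (3) is at least four times the root mean squared error in Theorem 3. By Chebyshev's inequality, thresholding the estimator at the midpoint gives a test with both error probabilities at most $1/4$. ∎

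## 5. Discussion and conclusion

The minimax rate over $\mathcal F$ has been determined under $(A_1)$ for $\beta\ne p/4$. Three consequences follow in this range.

(i) For $\beta>p/4$, root-$n$ estimation is possible exactly when $m$ is at least a constant multiple of $n^{1/(4\beta)}$. No other way of inverting the moments reduces this order.

(ii) For $\beta<p/4$ and $m^p$ of order $n/\ln n$, the empirical moments improve on the true moments by a factor of order at least $(\ln n/\ln\ln n)^{2\beta}$.

(iii) The order $m\ell$ in Theorem 1 cannot be lowered by more than a constant factor as $\ell\to\infty$.

Some restriction like $(A_1)$ is necessary, as a standard interpolation argument shows. If $\binom{d+p}p\ge n$, then almost surely any values at the sample points can be interpolated by a polynomial of total degree $d$. Given $y$ outside the sample, choose an affine function $l$ that vanishes at $y$ and at no $X_i$, and interpolate $1/l$ by $P$. Then $(1-lP)^2$ has empirical mean zero and equals 1 at $y$. Thus $\widehat\nu_{2d+2}$ determines the sample.

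Consequently $R_{n,m}$ equals the full-sample risk when $m^p\ge Cn$. By the full-sample rate quoted in Section 1, for $\beta<p/4$ the risk falls by a power of $n$ as $m^p$ moves from $c_0n/\ln n$ to $Cn$.

We have not determined the risk inside that window. At $\beta=p/4$ our bounds may differ by the factor $\ell^{2\beta}$. The upper bounds assume unrounded moments, and no claim is made about numerical stability.

## APPENDIX: The Proofs of Theorems

Theorem 1 needs three lemmas. Divide $Q$ into closed cubes $I$ of side $h=1/(C_*m)$, where $C_*$ is a large integer depending only on $p$. The first lemma is a weighted inequality of Marcinkiewicz–Zygmund type. For a related interior bound on equally spaced points, see Rakhmanov (2007).

**Lemma 1.** *Let $x\in Q'$, $\lambda=96pm$ and $w_I=\max_{y\in I}e^{-\lambda|y-x|^2}$. For all points $u_I\in I$ and all $P\in\mathcal P_m$,*
$$
\sum_Iw_I\sup_I\big(P^2+m^{-2}|\nabla P|^2\big)\le C\sum_Iw_IP(u_I)^2 .
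$$

**Proof.** Put $W(y)=P(y)e^{-\lambda|y-x|^2/2}$, and let $\|\cdot\|$ be the norm of $L_2(\mathbb R^p)$. In each variable, $W$ is a combination of the first $m+1$ Hermite eigenfunctions of $-d^2/dt^2+\lambda^2t^2$, centred at $x$. Their eigenvalues are at most $\lambda(2m+1)$, so
$$
\|\partial_jW\|^2+\lambda^2\|(y_j-x_j)W\|^2\le\lambda(2m+1)\|W\|^2 .\tag{4}
$$
Since $|y-x|\ge1/4$ outside $Q$, this gives $\int_QW^2\ge\|W\|^2/2$. Applying (4) in different variables in turn gives $\|\partial^\gamma W\|\le(Cm)^{|\gamma|}\|W\|$ for $\gamma\in\{0,1\}^p$.

Subtract from $W$ its mean on $I$. Apply the inequality $\sup_{[0,1]}|g|\le\int_0^1(|g|+|g'|)$ in each rescaled variable, and then Poincaré's inequality. This gives
$$
(\operatorname{osc}_IW)^2\le Ch^{-p}\sum_{0\ne\gamma\in\{0,1\}^p}h^{2|\gamma|}\int_I|\partial^\gamma W|^2 .
$$
Hence $\sum_I(\operatorname{osc}_IW)^2\le C(mh)^2h^{-p}\|W\|^2$, with $C$ independent of $C_*$. For large $C_*$ we obtain
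$$
\sum_I\sup_IW^2\le Ch^{-p}\|W\|^2,\qquad h^{-p}\|W\|^2\le8\sum_IW(u_I)^2 .
$$
The first inequality also applies with $\partial_jP$ in place of $P$. By (4), $\|(\partial_jP)e^{-\lambda|y-x|^2/2}\|\le Cm\|W\|$. Finally, the Gaussian weight varies by a bounded factor on each cube, and the lemma follows. ∎

Write $\varphi(x)=(x^\alpha)_{\alpha\in\{0,\dots,m\}^p}$. Let $\rho_I$ be the product of $p$ Beta$(5,5)$ densities, rescaled to $I$. A *block* is a family $U=(U_I)$ of independent points with densities $\rho_I$, one in each cube.

**Lemma 2.** *Let $S=\sum_I\varphi(U_I)$ and $v=\varphi(x)-\varphi(x_0)$, where $x,x_0\in Q'$. There is a function $\zeta$ of $U$ such that $\mathrm E\zeta=0$, $\mathrm E\zeta^2\le Cm^2|x-x_0|^2$, and*
$$
\mathrm E\,\partial_v\psi(S)=\mathrm E\{\psi(S)\zeta\}\quad\text{for all smooth }\psi.
$$

**Proof.** By integration along the segment from $x_0$ to $x$, it suffices to treat $v=\partial_e\varphi(x)$ for a unit vector $e$, with the bound $Cm^2$. On $\mathcal P_m$ modulo constants, define
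$$
\Gamma_u(P,P')=\sum_Iw_I\nabla P(u_I)\cdot\nabla P'(u_I),\qquad
\|P\|_I^2=w_I\sup_I\big(|\nabla P|^2+m^{-2}|\nabla^2P|^2\big).
$$
Lemma 1, applied to the partial derivatives of $P$, gives
$$
\sum_I\|P\|_I^2\le C\,\Gamma_u(P,P)\quad\text{for every }u\in\prod_II.\tag{5}
$$
Thus $\Gamma_u$ is an inner product. There is a unique $P_u$, smooth in $u$, such that $\Gamma_u(P_u,P)=\partial_eP(x)$ for all $P$. A cube containing $x$ has $w_I=1$, so (5) yields $\Gamma_u(P_u,P_u)\le C$.

Define a vector field $Y$ on $\prod_II$ by $Y_I(u)=w_I\nabla P_u(u_I)$. By construction, the derivative of $S$ along $Y$ is $v$.

Let $\dot P_u$ be the derivative of $P_u$ with respect to one coordinate of $u_I$. Differentiating the defining identity gives
$$
|\Gamma_u(\dot P_u,P)|\le2m\|P_u\|_I\|P\|_I .
$$
Together with (5), this implies
$$
\Gamma_u(\dot P_u,\dot P_u)^{1/2}\le Cm\|P_u\|_I .\tag{6}
$$
The corresponding derivative of $Y_{I'}$ is $w_{I'}\nabla\dot P_u(u_{I'})$, plus a column of $w_I\nabla^2P_u(u_I)$ when $I'=I$. Summing squares and using $w_I\le1$, we get
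$$
\|DY\|_{\rm HS}^2\le Cm^2\sum_I\|P_u\|_I^2\le Cm^2 .
$$
Also, (5) and (6) give $\|\dot P_u\|_I\le Cm\|P_u\|_I$. By Gronwall's inequality, $\|P_u\|_I$ changes by at most a constant factor when $u_I$ moves within $I$ and the other points stay fixed.

Write the joint density of $U$ as $e^{-\Psi}$, and take $\zeta=Y\cdot\nabla\Psi-\operatorname{div}Y$. Integration by parts gives the asserted identity and $\mathrm E\zeta=0$. Two further integrations by parts give the usual divergence formula
$$
\mathrm E\zeta^2=\mathrm E\{Y^\top(\nabla^2\Psi)Y\}+\mathrm E\operatorname{tr}\{(DY)^2\}.
$$
There are no boundary terms, because the beta densities vanish to fourth order.

The last term is at most $Cm^2$. The matrix $\nabla^2\Psi$ is diagonal. Its entries for $I$ are positive, depend only on $U_I$, and have mean at most $Cm^2$. Since $|Y_I|\le\|P_U\|_I$, the Gronwall bound and independence show that the first term is at most $Cm^2\sum_I\mathrm E\|P_U\|_I^2\le Cm^2$. ∎

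**Lemma 3.** *Let $F$ be continuous on $Q'$ and let $r\ge1$ be an integer. Suppose that for each $x_0\in Q'$ there is $P_{x_0}\in\mathcal P_{rm}$ with*
$$
|F(x)-P_{x_0}(x)|\le(\delta m|x-x_0|)^r,\qquad x\in Q'.
$$
*Then $\sup_{Q'}|F-P|\le(C\delta)^r$ for some $P\in\mathcal P_{(3r+4)m}$.*

**Proof.** Substitute $x_j=1/2+(\cos t_j)/4$. With $D_s(t)=\sum_{|l|\le s}e^{\mathrm ilt}$, put
$$
E(t)=\frac1{2\pi}D_{(2r+2)m}(t)\Big\{\frac{D_m(t)}{2m+1}\Big\}^{r+2}.
$$
The Fourier coefficients of the last factor sum to 1 and are supported on $|l|\le(r+2)m$. Hence convolution with $E$ reproduces trigonometric polynomials of degree at most $rm$. For $|t|\le\pi$,
$$
|E(t)|\le Crm\min\{1,2/(m|t|)\}^{r+2}.
$$
It follows that $\int_{[-\pi,\pi]^p}|E^{\otimes p}(t)|(m|t|)^r\,dt\le C^r$.

The function $P=E^{\otimes p}*F$ is even in each $t_j$, so it belongs to $\mathcal P_{(3r+4)m}$ as a function of $x$. At $x_0$, the difference $P-F$ equals $E^{\otimes p}*(F-P_{x_0})$, which is at most $(C\delta)^r$ in absolute value. ∎

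**Proof of Theorem 1.** Let $\psi$ be smooth and compactly supported, with $|\psi|\le1$. Following Lindeberg's method, we change the densities of the observations from $f$ to $g$ one at a time. It suffices to show that each change alters $\mathrm E\psi(\sum_i\varphi(X_i))$ by at most $4n^{-3}$.

The density $\rho=h^p\sum_I\rho_I$ is bounded by a constant, so $f,g\ge c\rho$. Each of the other $n-1$ observations can therefore be generated as follows. It receives the label $I$ with probability $ch^p$, and is then drawn from $\rho_I$. With the remaining probability it is unlabelled and is drawn from a residual density.

By Chernoff's bound and $(A_1)$, every label occurs at least $cb$ times, except with probability at most $h^{-p}e^{-cb}\le n^{-3}$. The exceptional event contributes at most $2n^{-3}$. Condition on labels outside this event.

Put $r=\lceil12\ell\rceil$. For small $c_0$ we have $r\le cb$. The sum $S'$ of $\varphi$ over these $n-1$ observations then splits into $r$ independent groups, each of at least $cb/r$ blocks, and an independent remainder.

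Let $v=\varphi(x)-\varphi(x_0)$ with $x,x_0\in Q'$. Average the identity of Lemma 2 over the blocks of one group, whose sum we call $S_1$. The variables $\zeta$ are independent and centred, so for every bounded smooth $\psi_1$,
$$
|\mathrm E\,\partial_v\psi_1(S_1)|\le Cm|x-x_0|(r/b)^{1/2}\|\psi_1\|_\infty .
$$
Let $\bar\psi(s)=\mathrm E\psi(S'+s)$. Using one group for each derivative gives
$$
\|\partial_v^r\bar\psi\|_\infty\le\{Cm|x-x_0|(r/b)^{1/2}\}^r.
$$

Now expand $F(x)=\bar\psi(\varphi(x))$ in powers of $v$, to degree $r-1$. The Taylor polynomial belongs to $\mathcal P_{rm}$ as a function of $x$. Since $r!\ge(r/e)^r$, the remainder satisfies the hypothesis of Lemma 3 with $\delta=Cb^{-1/2}$. Thus there is a polynomial $P$, of degree at most $(3r+4)m\le43m\ell$ in each variable, with
$$
\sup_{Q'}|F-P|\le(Cb^{-1/2})^r\le b^{-r/4}\le n^{-3}.
$$
The function $f-g$ is supported in $Q'$ and is orthogonal to $P$. Hence $|\int F(f-g)|\le2n^{-3}$, which completes the proof. ∎

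**Proof of Theorem 2.** Apply Theorem 1 to the uniform density and $g_N$, with $N=\max(N_0,\lceil50m\ell\rceil)$. Le Cam's two-point inequality and (3) give $R_{n,m}\ge c(m\ell)^{-2\beta}$.

For the other term, consider the densities $1+t(x_1-1/2)$ with $t\in[t_0,2t_0]$, where $t_0>0$ is small and fixed. They belong to $\mathcal F$, and the derivative of their entropy in $t$ is bounded away from zero. Two values of $t$ at distance $cn^{-1/2}$ give samples with Kullback–Leibler divergence at most $1/2$. Pinsker's inequality and the two-point inequality give $R_{n,m}\ge cn^{-1/2}$. ∎

**Proof of Theorem 3.** The lower bound is Theorem 2. Below, the *error* of an estimator means its root mean squared error, uniformly over $\mathcal F$.

*Step 1: the smoothing bias.* Put
$$
\begin{aligned}
\Delta(x)&=\int K_M(z)\{f(x+z)-f_M(x)\}^2dz\\
&=\frac12\iint K_M(z)K_M(z')\{f(x+z)-f(x+z')\}^2dz\,dz'.
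\end{aligned}\tag{7}
$$
Then $|\Delta|\le CM^{-2\beta}$. Evenness and periodicity give $\int_QK_M*\Phi(f)=\int_Q\Phi(f)$. Expand $\Phi(f(x+z))$ about $f_M(x)$ and integrate against $K_M(z)$. The linear term vanishes, and we obtain
$$
H(f)=-\int_Q\Phi(f_M)-\int_Q\frac{\Delta}{2f}+O(M^{-3\beta}).\tag{8}
$$

*Step 2: the first estimator.* Taylor's formula gives
$$
\Big|\Theta(f)-\int_Q\Phi(f_M)\Big|\le C(M_0^{-3\beta}+m^{-3})\le Cm^{-5\beta/2}.
$$
Write $\mathbf k_x(y)=(\mathcal K_{M_0}(x,y),\mathcal K_M(x,y))$. The $j$th derivative of $\Theta$ has kernel
$$
\Theta_j(y_1,\dots,y_j)=\int_QD^j\Pi(f_{M_0}(x),f_M(x))[\mathbf k_x(y_1),\dots,\mathbf k_x(y_j)]\,dx .
$$
Cauchy's estimates bound $D^j\Pi$ by $C^jj!$ at these points. Consequently $\sup|\Theta_j|\le C^jj!\,m^{p(j-1)}$ and $\mathrm E|\Theta_j|\le C^jj!$.

Let $(n)_j=n(n-1)\cdots(n-j+1)$. Hoeffding's orthogonal decomposition and $(A_1)$ give
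$$
\operatorname{var}\widehat\Theta\le\sum_{j=1}^k\frac{\mathrm E\Theta_j^2}{j!\,(n)_j}\le\frac Cn\sum_{j=1}^k\Big(\frac{Ckm^p}n\Big)^{j-1}\le\frac Cn .
$$

By inclusion–exclusion over set partitions, the integrand of $\widehat\Theta$ is a polynomial in averages of products of the kernels. Each product has frequencies at most $kM_0+2M=m/8$. Each monomial involves at most $k$ kernels altogether, and the absolute values of the coefficients sum to at most $C^kk!$. By (1), passing to the moment version costs at most $2^{-m}\exp(C\ln^2m)$.

Thus $\widehat H^{(1)}$ estimates $-\int_Q\Phi(f_M)$ with error at most $C\varepsilon$, where
$$
\varepsilon=n^{-1/2}+m^{-5\beta/2}.
$$
With (8), this proves the first assertion of the theorem.

It also proves the second assertion when $\ell$ is bounded. If $\beta>p/4$, then either $m^{-2\beta}\le n^{-1/2}$ or $\ell\le\{1-p/(4\beta)\}^{-1}$, so this case is settled too.

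*Step 3: notation for the remaining case.* Assume that $\beta<p/4$ and $\ell>\ell_0$. Put
$$
r=\lfloor c_1\ell\rfloor,\qquad q=\lceil b^2\rceil,\qquad\tau=M/b^4 .
$$
The constant $c_1\le1/3$ is chosen in Step 6. After that, $\ell_0\ge2/c_1$ is taken sufficiently large. The exponents denoted by $C$ below depend on neither choice. We have
$$
r\ge2,\qquad 2r+1\le\ln n\le b\le n^{1/\ell_0},\qquad m\ge n^{1/(2p)},
$$
and $\sigma/q\ge b^2$ and $q^{p+2}\le n$. Moreover,
$$
\varepsilon\le2m^{-2\beta}n^{-\eta},\qquad\eta=\min\{1/2-2\beta/p,\ \beta/(4p)\}>0.\tag{9}
$$
Call a quantity *negligible* if it is $O(e^{-cb^3})$. It remains so after multiplication by $n^{Cr}\le e^{Cb^2}$.

Divide $Q$ into $q^p$ equal cubes, and let $\chi$ be the indicator of one that does not touch the boundary of $Q$. Define
$$
V(z)=\int\chi(y)\{f(y+z)-f(y)\}^2dy,\qquad
G(\xi,v)=\sigma^p\int V(z)\cos(\xi\cdot z)e^{-v\sigma^2|z|^2/2}dz .
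$$
Then $0\le V(z)\le L^2q^{-p}|z|^{2\beta}$, and $|G(\xi,v)|\le C$ for $v\ge1/2$.

*Step 4: the statistic* (2). We consider two situations:

- $j=j'=1$ and $M/(2b^3)\le|\xi|\le2M$;
- $2\le j\le r$, $j'=j+1$ and $M/2\le|\xi|\le2jM$.

Write $J=j+j'$, and put $\theta=s/j-s'/j'$ for $0\le s\le j$ and $0\le s'\le j'$. We claim that
$$
\sum_{s,s':\ \theta>0}\binom js\binom{j'}{s'}\,G\Big(\theta\xi,\frac{(s+s')(J-s-s')}J\Big)\tag{10}
$$
can be estimated from $\widehat\nu_m$ with error at most $b^{Cj}\varepsilon$.

The Fourier measures of the functions averaged in (2) are Gaussian up to a phase. Their centres have length at most $m/16$, and their coordinate variances are at most $J\sigma^2$. By (1), passing to the moment version makes a negligible change.

Next consider the variance. Removing $X_n$ changes (2) by at most
$$
(J+1)\int w(X_n-x)\Big\{1+\sum_{i<n}w(X_i-x)\Big\}^Jdx .
$$
Since $1\le n\sigma^{-p}\le b^C$, expansion over set partitions bounds the $2J$th moment of the inner sum by $(2J)^{2J}(Cn\sigma^{-p})^{2J}\le b^{Cj}$. The Efron–Stein inequality bounds the variance of (2) by $n$ times the mean square of the change. By Minkowski's inequality, the standard deviation is therefore at most $n^{1/2}\sigma^{-p}b^{Cj}$, and hence at most $n^{-1/2}b^{Cj}$ with a larger $C$.

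For the mean, expand the product in (2), and partition its $J$ factors according to equality of their sample indices. The partition with one part is cancelled by the subtracted term. A partition with $d$ parts contributes $(n)_d$ times the product, over its parts, of
$$
I_t(x,\omega)=\int_Qw(y-x)^te^{\mathrm i\omega\cdot y}f(y)\,dy.
$$
Here a part with $s$ factors of the first kind and $s'$ of the second has $t=s+s'$ and $\omega=\theta\xi$.

Because $j$ and $j'$ are coprime, every nonempty proper part has $|\theta|\ge1/(jj')$. Hence $|\omega|\ge M/(2b^3)$, and the Gaussian integral $\int_{\mathbb R^p}w(y-x)^te^{\mathrm i\omega\cdot y}dy$ is negligible. For $x$ in the support of $\chi$, extending the integral $I_t$ to $\mathbb R^p$ also makes a negligible change.

We may therefore subtract $f(x)$ from $f(y)$, which gives $|I_t|\le C\sigma^{-p-\beta}$. The partitions with at least three parts contribute at most
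$$
J^J(Cn\sigma^{-p})^J\sigma^{-3\beta}\le b^{Cj}\varepsilon .
$$

For two parts, the same observations show that, up to a negligible term,
$$
I_t(x,\omega)I_{J-t}(x,-\omega)=-\frac12\iint w(y-x)^tw(y'-x)^{J-t}e^{\mathrm i\omega\cdot(y-y')}\{f(y)-f(y')\}^2dy\,dy'.
$$
Multiply by $\chi(x)$ and integrate. Since $\int|\chi(x+z)-\chi(x)|\,dx\le C|z|$, replacing $\chi(x)$ by $\chi(y')$ costs $O(\sigma^{-2p-2\beta-1})$. The integral over $x$ is now Gaussian, and the real part of the result is
$$
-\tfrac12(2\pi/J)^{p/2}\sigma^{-2p}\,G\big(\omega,\,t(J-t)/J\big).
$$
Exactly one of the two parts has $\theta>0$. Thus the mean of (2) is $-\gamma_J$ times (10), up to $b^{Cj}\varepsilon$, where
$$
\gamma_J=\tfrac12n(n-1)(2\pi/J)^{p/2}\sigma^{-2p}\ge1 .
$$
The moment version of $-T_{j,j'}(\xi)/\gamma_J$ therefore has the claimed error.

*Step 5: removing the lower frequencies.* Choose $B=b^C\ge b$ so that the error in Step 4 is at most $B^j\varepsilon$. Put $v_j=j(j+1)/(2j+1)$ and
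$$
\Lambda_j=\{(\xi,v):\ M/b^3\le|\xi|\le(j+1)(M-j\tau),\ \ v_j\le v\le b\}.
$$
We show by induction on $j\le r$ that $G(\xi,v)$ can be estimated with error at most $B^{3j}\varepsilon$ at each point of $\Lambda_j$.

If $\mathcal N$ is a standard normal vector and $1/2\le v'\le v\le b$, then
$$
G(\xi,v)=\mathrm E\,G\big(\xi+\sigma\sqrt{v-v'}\,\mathcal N,\ v'\big).
$$
Displacements longer than $\tau$ have negligible probability. By Minkowski's inequality, it is enough to estimate $G(\xi',v')$ for $|\xi'-\xi|\le\tau$ and to average the estimates. For $j=1$, take $v'=1/2$. The sum (10) is then $G(\xi',1/2)$, so the assertion follows from Step 4.

Let $j\ge2$. If $|\xi|\le M$, then $(\xi,v)\in\Lambda_1$. Otherwise take $v'=v_j$, and note that
$$
M/2\le|\xi'|\le(j+1)\{M-(j-1)\tau\}.
$$
In (10) at $\xi'$, the term $(s,s')=(j,0)$ is the required $G(\xi',v_j)$. For any other term, put
$$
d=j-s+s',\qquad t=\min(s+s',\,J-s-s'),\qquad i=\max\{1,\lceil(j+1)\theta\rceil-1\}.
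$$
We check that its argument lies in $\Lambda_i$ and that $i<j$.

Since $1-\theta\ge d/(j+1)$, we have $1\le d\le j$ and $i\le\max(1,j-d)<j$. Since $1/\{j(j+1)\}\le\theta\le(i+1)/(j+1)$,
$$
M/b^3\le|\theta\xi'|\le(i+1)(M-i\tau).
$$
The inequalities $\theta\le s/j$ and $\theta\le(j+1-s')/(j+1)$ give $\theta\le t/j$. As $1\le t\le j$, this implies $i\le t$, and so
$$
b\ge t(J-t)/J\ge v_t\ge v_i .
$$

The induction hypothesis thus applies to all the other terms, and we subtract their estimates. The coefficients with a given $d$ sum to at most $\binom Jd\le B^d$. The total error is at most
$$
\Big(1+B^j+\sum_{d=1}^{j-1}B^{d+3(j-d)}+B^{j+3}\Big)\varepsilon\le B^{3j}\varepsilon ,
$$
which completes the induction.

*Step 6: the corrected estimator.* Put $\kappa_M=K_M*K_M$ and $M_1=rM/2$. From (7) and the bound on translates of $\chi$,
$$
W_\chi:=\int\chi\Delta=\frac12\int\kappa_MV+O(M^{-2\beta-1}).
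$$
Fourier inversion gives
$$
(2\pi\sigma)^{-p}\int\{\widehat K(\xi/M)^2-\widehat K(\xi/M_1)^2\}\,G(\xi,v_r)\,d\xi
=\int(\kappa_M-\kappa_{M_1})(z)V(z)e^{-v_r\sigma^2|z|^2/2}dz .
$$
The right side differs from $\int\kappa_MV$ by at most
$$
Cq^{-p}\big(M_1^{-2\beta}+b\sigma^2M^{-2-2\beta}\big)\le Cq^{-p}(rM)^{-2\beta}.
$$
The integrand on the left vanishes unless $M/2\le|\xi|\le rM/2$, and there $(\xi,v_r)\in\Lambda_r$. Insert the estimates from Step 5 and divide by 2. This gives an estimator $\widehat W_\chi$ of $W_\chi$ with error at most $Cq^{-p}(rM)^{-2\beta}+b^{Cr}\varepsilon$.

Let $x_\chi$ be the centre of the cube. Let $\widehat f_\chi$ be the moment version of $n^{-1}\sum_i\mathcal K_q(x_\chi,X_i)$, truncated to $[a,A]$. It estimates $f(x)$ at each point of the cube with error at most
$$
C\{q^{-\beta}+(q^p/n)^{1/2}\}\le Cq^{-\beta}.
$$
Summing over the cubes that do not touch the boundary, define
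$$
\widehat H^{(2)}=\widehat H^{(1)}-\sum_\chi\frac{\widehat W_\chi}{2\widehat f_\chi}.\tag{11}
$$

The omitted cubes have total volume at most $2p/q$. By (8), the bound $|\Delta|\le CM^{-2\beta}$ and the triangle inequality, the error of (11) is at most
$$
C\{M^{-2\beta}q^{-\beta}+(rM)^{-2\beta}\}+b^{C_1r}\varepsilon ,
$$
where $C_1$ does not depend on $c_1$. No independence between the component estimators is needed.

Choose $c_1=\min\{1/3,\eta/(2C_1)\}$. Then $b^{C_1r}\le n^{\eta/2}$, so by (9) the last term is at most $2m^{-2\beta}n^{-\eta/2}$. Since $q\ge r^2$, $r\ge c_1\ell/2$ and $\ell\le\ln n$, every term is at most $C(m\ell)^{-2\beta}$. ∎
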